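\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clai}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
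\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Optimal shift-invariant models in weighted spaces]{On the existence of optimal shift-invariant models in weighted spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $w$ be a weight on $\R^d$, bounded above and away from zero. We ask whether every finite subset of $L^2(\R^d,w)$ has a best least squares model among the shift-invariant spaces with at most $k$ generators. This is known when the integer translations are unitary. We give the exact answer for two classes of weights for which they need not be. If $w-1$ decays at infinity, for instance like $|x|^{-d-\eps}$, then best models always exist if and only if $\sum_{n\in\Z^d}(w(x+n)-1)\le0$ almost everywhere. Otherwise some set of $k+2$ signals has no best model, and $k+2$ cannot in general be lowered. If $w$ is quasi-periodic of class $C^2$, then best models always exist if and only if $w$ is invariant under a finite index subgroup of $\Z^d$. In particular, the weights $1+\eps e^{-x^2}$ and $1+\eps\cos x$ destroy existence for every $0<\eps<1$, whereas $1-\eps e^{-x^2}$ and $1+\eps\cos\pi x$ preserve it.
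\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $\HH$ be the complex space $L^2(\R^d)$, and let $T_nf=f(\cdot-n)$ for $n\in\Z^d$. For $k\ge1$, let $\CC_k$ be the family of shift-invariant spaces of length at most $k$, that is, the closed spans of systems $\{T_n\phi_i: n\in\Z^d,\ 1\le i\le k\}$. By a \emph{weight} we always mean a measurable function $w$ on $\R^d$ with
$$c\le w\le C\qquad\text{for some constants }0<c\le1\le C<\infty.$$
It defines an equivalent Hilbert norm $\|f\|_w^2=\int w|f|^2$, and we write $L^2_w$ for $\HH$ with this norm. The family $\CC_k$ does not depend on $w$.

\begin{prob}[Weighted Least Squares Shift-Invariant Approximation]\label{P}
Given a finite set $\F\subset L^2_w$, find, if there is one, a space $V\in\CC_k$ that minimizes
$$e_w(\F,V)=\sum_{f\in\F}\ \min_{v\in V}\|f-v\|_w^2 .$$
\end{prob}

A weight is needed whenever errors matter more in one region than in another, or when the noise level varies with position. For low rank approximation of matrices, positive weights do not affect existence, and minimizers can only be lost if some weights vanish \cite{GG11}. We will see that shift-invariant spaces behave quite differently.

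\subsection{MSAP beyond unitary representations}

We use the terminology of Aldroubi and Tessera \cite{AT10}.

\begin{defn}
The family $\CC_k$ has MSAP$(m)$ in $L^2_w$ if Problem \ref{P} is solvable whenever $\#\F\le m$. It has the Minimum Subspace Approximation Property (MSAP) if this holds for every $m$.
\end{defn}

By \cite{ACM08}, MSAP is equivalent to the existence of an optimal union of $l$ spaces for all $l$ and all finite data. Note that MSAP$(k)$ is automatic.

For $w=1$, MSAP was proved in \cite{ACHM07}. The paper \cite{AT10} places this result in the setting of unitary representations of abelian groups. Later existence theorems treat extra invariance \cite{CM15}, multiplicatively invariant spaces \cite{CMP16}, semidirect products such as the split crystallographic groups \cite{BCHM19}, and norms built from uniform samples \cite{JR25}. In all these works the group acts isometrically for the norm that measures the error. This is what splits the problem into independent problems of Eckart--Young type, one on each fiber.

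On $L^2_w$ the translations form a representation of $\Z^d$ with $\|T_n\|\le(C/c)^{1/2}$. It is similar to a unitary representation, but is itself unitary only if $w$ is $\Z^d$-periodic. The goal of this paper is to find how far the existence theorem survives the loss of unitarity. We determine the exact limit in two classes of weights, for all $d$ and $k$.

\begin{itemize}
\item For \emph{localized} weights (Definition \ref{defloc}), which include those with $w(x)=1+O(|x|^{-d-\eps})$, MSAP holds if and only if
$$\sum_{n\in\Z^d}\big(w(x+n)-1\big)\le0\quad\text{a.e.}$$
In this class MSAP is equivalent to MSAP$(k+2)$ (Theorem \ref{thmloc}), but not to MSAP$(k+1)$ (Example \ref{exhier}).
\item For \emph{quasi-periodic} weights of class $C^2$ (Definition \ref{defqp}), MSAP holds if and only if $w$ is invariant under a finite index subgroup of $\Z^d$. In this class MSAP is equivalent to MSAP$(k+1)$ (Theorem \ref{thmqp}).
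\end{itemize}

We know of no earlier criterion of this kind. We do not classify arbitrary weights.

Several general ideas are borrowed. Non-existence caused by oscillating minimizing sequences is classical in optimal design \cite{Mur77}. The convex relaxation of rank $k$ projectors is standard in finite dimension \cite{OW92}; see also \cite{GRG16}. Testing a second variation on oscillating perturbations, in order to show that optimizers are extreme points, is used in optimal control \cite{MNP22}. Here we sum the second variation over all frequencies, and the periodization of $w-1$ appears as its trace.

\subsection{Organisation}

Section \ref{secloc} deals with localized weights. Problem \ref{P} is rewritten and relaxed in Section \ref{secref}. The criterion is proved to be sufficient in Section \ref{secsuf} and necessary in Section \ref{secnec}. Sets of $k+1$ signals are studied in Section \ref{sechier}. Section \ref{secqp} deals with quasi-periodic weights and ends with explicit examples.

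\section{Characterization of MSAP for localized weights}\label{secloc}

Write $u=w-1=u_+-u_-$, where $u_\pm$ are the positive and negative parts of $u$, and let $U_\pm(x)=\sum_{n\in\Z^d}u_\pm(x+n)$.

\begin{defn}\label{defloc}
A weight $w$ is \emph{localized} if $u(x+n)\to0$ as $|n|\to\infty$ for a.e.\ $x$, and $\min(U_+,U_-)\in L^\infty$. We then set $U=U_+-U_-$, with values in $[-\infty,\infty]$.
\end{defn}

For example, $w$ is localized if $u(x)=O(|x|^{-d-\eps})$. It is also localized if $u$ has constant sign and tends to zero at any rate.

\begin{thm}\label{thmloc}
Let $w$ be a localized weight and let $k\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] $\CC_k$ has MSAP$(k+2)$ in $L^2_w$;
\item[(ii)] $\CC_k$ has MSAP in $L^2_w$;
\item[(iii)] $U\le0$ almost everywhere.
\end{itemize}
\end{thm}

It is clear that (ii) implies (i). We will prove (iii)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii).

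\subsection{Reformulation in terms of fields of projectors}\label{secref}

Fix $m>k$. We arrange the data as a row vector $f=(f_1,\dots,f_m)\in\HH^m$. Repeated entries are harmless, since $r$ copies of $f_i$ may be replaced by $\sqrt r f_i$. Norms and scalar products without a subscript are unweighted, and $|M|$ denotes the Hilbert--Schmidt norm of a matrix $M$.

Let $\Omega=[0,1)^d$, $\T^d=\R^d/\Z^d$ and $\omega_n(\theta)=e^{-2\pi i n\cdot\theta}$. The Zak transform
$$Zv(\theta,t)=\sum_{n\in\Z^d}v(t+n)\,\omega_n(\theta)$$
is unitary from $\HH^m$ onto $L^2(\T^d\times\Omega,\C^m)$, and $ZT_nv=\omega_nZv$. A \emph{field} is a bounded measurable matrix-valued function $M$ on $\T^d$. Fields act on the right, by
$$Z(vM)(\theta,t)=Zv(\theta,t)M(\theta).$$
In general this action does not commute with multiplication by $u$, but it does when $M$ is constant. We will use the fact that a measurable Hermitian matrix function has measurable eigenvalues and a measurable orthonormal basis of eigenvectors \cite[Lemma 2.3.5]{RS95}.

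Let $\PP$ be the set of fields of orthogonal projectors of rank $k$ on $\C^m$, and let $\RR=\bigcup_{V\in\CC_k}V^m$. Problem \ref{P} is solvable for $f$ exactly when $\|f-v\|_w$ attains its infimum over $v\in\RR$. The next lemma is a form of the usual description by range functions; see \cite{Bow00}.

\begin{lem}\label{lemR}
We have $\RR=\{zP: z\in\HH^m,\ P\in\PP\}$.
\end{lem}

\begin{proof}
Let the entries of $v$ lie in the space generated by $\phi_1,\dots,\phi_k$. For a.e.\ $\theta$, each $Zv_i(\theta,\cdot)$ is then in the span of the $Z\phi_j(\theta,\cdot)$. So the matrix $\int_\Omega (Zv)^*Zv\,dt$ has rank at most $k$. Choose $P\in\PP$ whose range contains the range of this matrix. Then $v=vP$.

Conversely, write $P=\sum_{j\le k}\xi_j\xi_j^*$ with measurable unit columns $\xi_j$, and let $\phi_j=z\xi_j\in\HH$. Then $zP=\sum_j\phi_j\xi_j^*$. Approximating $\xi_j^*$ by its Fej\'er means shows that the entries of $zP$ lie in the space generated by the $\phi_j$.
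\end{proof}

We enlarge $\PP$ to the set $\DD$ of fields $\rho$ with $0\le\rho\le I$ and $\tr\rho=k$ a.e. It is convex, and it is compact and metrizable for the weak$^*$ topology of $L^\infty$. Put $g=wf$, $q(y)=\la uy,y\ra$ and
$$J(\rho,z)=\la z\rho,z\ra+q(z\rho)-2\re\la g,z\rho\ra,\qquad \EE(\rho)=\inf_{z\in\HH^m}J(\rho,z).$$
For $P\in\PP$ we have $J(P,z)=\|f-zP\|_w^2-\|f\|_w^2$. Therefore \emph{Problem \ref{P} is solvable for $f$ if and only if $J$ attains its infimum on $\PP\times\HH^m$.}

\begin{lem}\label{lemid}
Let $w$ be any weight and let $\rho\in\DD$. The operator $z\mapsto z+u(z\rho)$ is invertible on $\HH^m$, and its inverse has norm at most $1+\|u\|_\infty/c$. Let $h=h_\rho$ be the solution of $h+u(h\rho)=g$. Then $\EE(\rho)=J(\rho,h)=-\la h\rho,g\ra$. Moreover, for all $\rho'=\rho+\delta\in\DD$ and $z\in\HH^m$,
\begin{equation}\label{id}
J(\rho',h-z)-\EE(\rho)=-\la h\delta,h\ra+\la z\rho',z\ra+q(h\delta-z\rho').
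\end{equation}
\end{lem}

\begin{proof}
Let $Rz=z\rho^{1/2}$, so that $0\le R\le I$. Since $u\ge c-1$, we have $I+RuR\ge c$. The inverse of $I+uR^2$ is $I-uR(I+RuR)^{-1}R$, which gives the first assertion.

Substituting $g=h+u(h\rho)$ and completing two squares, we get
$$J(\rho',h-z)=\la z\rho',z\ra-\la h\rho',h\ra+q\big((h-z)\rho'-h\rho\big)-q(h\rho).$$
In particular $J(\rho,h)=-\la h\rho,h\ra-q(h\rho)=-\la h\rho,g\ra$. Subtracting gives \eqref{id} with $J(\rho,h)$ in place of $\EE(\rho)$. For $\delta=0$ the right side of \eqref{id} equals $\la(I+RuR)Rz,Rz\ra\ge0$. Hence $J(\rho,h)=\EE(\rho)$.
\end{proof}

\begin{lem}\label{lemcont}
Let $w$ be localized.
\begin{enumerate}
\item If $h\in\HH^m$ and the fields $M_j$ tend to $0$ weak$^*$, then $\int|u|\,|hM_j|^2\to0$.
\item $\EE$ is weak$^*$ continuous on $\DD$.
\end{enumerate}
\end{lem}

\begin{proof}
The $M_j$ are uniformly bounded. Let $y_j=hM_j$. For a.e.\ $t$ and every $n$,
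$$y_j(t+n)=\int_{\T^d}Zh(\theta,t)M_j(\theta)\overline{\omega_n(\theta)}\,d\theta\longrightarrow0 .$$
Also $\sum_n|y_j(t+n)|^2$ is at most a constant times $\sum_n|h(t+n)|^2$. Since $u(t+n)\to0$, it follows that $\sum_n|u(t+n)|\,|y_j(t+n)|^2\to0$. Dominated convergence on $\Omega$ gives (1).

Let $\rho_j\to\rho$, $h_j=h_{\rho_j}$ and $h=h_\rho$. The difference $z_j=h_j-h$ satisfies
$$z_j+u(z_j\rho_j)=-u\big(h(\rho_j-\rho)\big).$$
By (1) and Lemma \ref{lemid}, $\|z_j\|\to0$. Hence $\la h_j\rho_j,g\ra\to\la h\rho,g\ra$.
\end{proof}

\begin{rem}
The relaxation cannot be replaced by the closedness conditions on $\CC_k$ or $\CC_k^+$ in \cite[Theorem 2.2]{AT10}, even for $w=1$ and $k=1$. Let the translates of $\phi_1,\phi_2$ form an orthonormal basis of $W$, and let $V_n$ be generated by $\phi_1+T_n\phi_2$. As $|n|\to\infty$, the projectors $P_{V_n}$ tend weakly to $\frac12P_W$, and no $V\in\CC_1$ satisfies $P_V\ge\frac12P_W$. So the closure inclusion stated in Theorem 3.8 of the arXiv version of \cite{AT10} fails for this representation, although MSAP holds by \cite{ACHM07}. We make no use of that theorem.
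\end{rem}

\subsection{A sufficient condition for MSAP}\label{secsuf}

Let $s_1,s_2,s_3$ be the Pauli matrices. They are Hermitian and traceless, $s_a^2=I$, and $\sum_as_aBs_a=2(\tr B)I-B$ for every $2\times2$ matrix $B$. We first describe what must happen when there is no optimal space.

\begin{lem}\label{lemfrac}
Let $w$ be localized, and suppose that Problem \ref{P} has no solution for $f$. Then there are a minimizer $\rho$ of $\EE$ on $\DD$, a number $\eps>0$ and an $m\times2$ field $X$, equal at each point to an isometry or to $0$, with the following properties. For $h=h_\rho$, $\sigma_a=Xs_aX^*$ $(a=1,2,3)$ and real $\varphi\in L^\infty(\T^d)$,
\begin{enumerate}
\item $\rho+\varphi\sigma_a\in\DD$ if $|\varphi|\le\eps$;
\item $\la h\sigma_a\varphi,h\ra=0$ and $q(h\sigma_a\varphi)\ge0$;
\item $q(h\sigma_a)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lemcont} the minimizers of $\EE$ form a non-empty compact set. Among them, let $\rho$ maximize the continuous and strictly convex function $\sum_n2^{-|n|}|\hat\rho(n)|^2$ of the Fourier coefficients. Then $\rho$ is not the midpoint of two distinct minimizers.

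Since there is no solution, $\rho\notin\PP$. The trace of $\rho(\theta)$ is an integer. So, when $\rho(\theta)$ is not a projector, at least two of its eigenvalues, counted with multiplicity, lie in $(0,1)$. Hence for some $\eps>0$ two eigenvalues lie in $[\eps,1-\eps]$ on a set of positive measure. On this set let the columns of $X$ be corresponding orthonormal eigenvectors, and let $X=0$ elsewhere. This gives (1).

For small real $r$, formula \eqref{id} with $z=0$ gives
$$0\le\EE(\rho+r\varphi\sigma_a)-\EE(\rho)\le-r\la h\sigma_a\varphi,h\ra+r^2q(h\sigma_a\varphi),$$
and (2) follows. If $q(h\sigma_a)=0$, the same inequality shows that $\rho\pm\eps\sigma_a$ are both minimizers, contrary to the choice of $\rho$.
\end{proof}

For any Hermitian form $q'$ on $\HH^m$, the parallelogram law gives
\begin{equation}\label{par}
q'(y\re\omega_n)+q'(y\im\omega_n)=\tfrac12\big(q'(T_ny)+q'(T_{-n}y)\big).
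\end{equation}

\begin{proof}[Proof of Theorem \ref{thmloc}, (iii)$\Rightarrow$(ii)]
Suppose that some $f$ has no optimal space, and let $y=h\sigma_1$ be given by Lemma \ref{lemfrac}. By \eqref{par}, $q(T_ny)+q(T_{-n}y)\ge0$ for all $n$. Thus, for every $N$,
$$0<q(y)\le\sum_{|n|\le N}q(T_ny)=\int_{\R^d}\sum_{|n|\le N}u(x+n)\,|y(x)|^2dx .$$
Since $U\le0$, the function $U_+=\min(U_+,U_-)$ is bounded. By monotone convergence, applied separately to $u_+$ and $u_-$, the right side tends to $\int U|y|^2\in[-\infty,0]$. This is a contradiction.
\end{proof}

\subsection{Data sets with no optimal model}\label{secnec}

For the converse we have to turn a positive trace into a positive definite form. This is done by spreading functions thinly over all of $\R^d$. Say that $\Psi=(\psi_1,\dots,\psi_m)$ has \emph{disjoint translates} if the sets $\{T_n\psi_i\ne0\}$, for $n\in\Z^d$ and $1\le i\le m$, are pairwise disjoint.

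\begin{lem}\label{lemspread}
Let $w$ be localized, with $U>0$ on a set of positive measure. There are a function $u_0$ with $c-1\le u_0\le u$ and constants $\kappa,K>0$ with the following property. For every $\tau>0$ there is an $m$-tuple $\Psi$ of unit vectors with disjoint translates such that $\sum_n|u_0(x+n)|\le K$ wherever $\Psi(x)\ne0$, and
\begin{equation}\label{spread}
\int(u_0-\kappa|u_0|)\,|T_n\psi_i|^2>0,\qquad\int|u_0|\,|T_n\psi_i|^2\le\tau
\end{equation}
for all $n\in\Z^d$ and all $i$.
\end{lem}

\begin{proof}
Where $U>0$, the sum $U_-$ is finite. So for $r$ large, the periodization of $u_0=u_+\one_{\{|x|\le r\}}-u_-$ converges absolutely and is positive on a set of positive measure. We can therefore choose $\kappa\in(0,1)$, $K$ and a set $\Omega_0\subset\Omega$ of positive measure such that, for $t\in\Omega_0$, we have $\sum_n|u_0(t+n)|\le K$ and the sequence
$$\beta_t(n)=(u_0-\kappa|u_0|)(t+n)$$
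has a positive sum. As $\ell^1(\Z^d)$ is separable, one of these sequences, say $\beta$, is such that
$$\Omega_\eps=\{t\in\Omega_0:\|\beta_t-\beta\|_1<\eps\}$$
has positive measure for every $\eps>0$.

We first treat the single sequence $\beta=\beta_+-\beta_-$. Choose $\lambda$ with $\|\beta_-\|_1<\lambda<\|\beta_+\|_1$. For small $\eta>0$ the number $\gamma=\sum_b\beta_+(b)e^{-\eta|b|}-\lambda$ is positive. Define a positive element of $\ell^1(\Z^d)$ by
$$s=e^{-\eta|\cdot|}*\sum_{j\ge0}\lambda^{-j}\beta_-^{*j}.$$
It satisfies $s(0)\ge1$, $\beta_-*s\le\lambda s$ and
\begin{equation}\label{slow}
s(n-b)\ge e^{-\eta|b|}s(n)\qquad(n,b\in\Z^d).
\end{equation}
By \eqref{slow}, $\beta_+*s\ge(\lambda+\gamma)s$. Hence $\beta*s\ge\gamma s$.

Next we absorb the dependence on $t$. Take $\eps<\gamma/\|s\|_1$, and choose pairwise disjoint sets $\Omega_{i,a}\subset\Omega_\eps$ of positive measure, for $1\le i\le m$ and $a\in\Z^d$. Fix $i$, and let $\beta^a$ be the average of $\beta_t$ over $\Omega_{i,a}$. The non-negative matrix $D(n,a)=|\beta^a-\beta|(n-a)$ has norm at most $\eps$ on $\ell^1$. So a Neumann series gives a positive solution $p\in\ell^1$ of
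$$p=s+\gamma^{-1}s*(Dp).$$
Since $p$ is the convolution of $s$ with a non-negative sequence, it satisfies \eqref{slow} and $\beta*p\ge\gamma p$. Since $s(0)\ge1$, we also have $\gamma p\ge\gamma s+Dp$. Consequently
\begin{equation}\label{pos}
\sum_ap(a)\beta^a(n-a)\ge(\beta*p)(n)-(Dp)(n)>0\qquad(n\in\Z^d).
\end{equation}
Normalize $p$ to have sum $1$, and set
$$\psi_i=\sum_a\Big(\frac{p(a)}{|\Omega_{i,a}|}\Big)^{1/2}\one_{\Omega_{i,a}-a}.$$
These are unit vectors with disjoint translates, and they vanish outside $\Omega_0+\Z^d$. The first integral in \eqref{spread} is the left side of \eqref{pos}. For the second, note that $(1-\kappa)|u_0(t+n)|\le|\beta_t(n)|$, and that \eqref{slow} for $p$ gives $\|p\|_\infty\le(\sum_be^{-\eta|b|})^{-1}$. Thus
$$(1-\kappa)\int|u_0|\,|T_n\psi_i|^2\le\sum_ap(a)\big(|\beta(n-a)|+\eps\big)\le\frac{\|\beta\|_1}{\sum_be^{-\eta|b|}}+\eps .$$
It suffices to choose first $\eta$ and then $\eps$ small enough.
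\end{proof}

Positivity of $q(h\delta)$ is not yet enough, because $z$ is free in \eqref{id} and $u$ may change sign. To control $z$, we let two signals compete for one generator only on a small set of frequencies. At all other frequencies a third signal occupies this generator.

\begin{proof}[Proof of Theorem \ref{thmloc}, (i)$\Rightarrow$(iii)]
Suppose that (iii) fails, and let $m=k+2$. Apply Lemma \ref{lemspread} with $\tau\in(0,1)$ so small that
\begin{equation}\label{tau}
4K\tau\le c\kappa,\qquad16(m+1)K\tau\le c .
\end{equation}
Put $q_0(y)=\la u_0y,y\ra$ and $q_1(y)=\la|u_0|y,y\ra$. For a field $M=\sum_n\hat M(n)\omega_n$ and $y=\Psi M$, disjointness gives the pointwise identity $|y|^2=\sum_{i,j,n}|\hat M_{ij}(n)|^2|T_n\psi_i|^2$. Hence $\|y\|^2=\int|M|^2$, and by \eqref{spread},
\begin{equation}\label{qq}
\kappa q_1(y)\le q_0(y),\qquad q_1(y)\le\tau\int|M|^2,\qquad q_1(y)>0\ \text{ if }M\ne0 .
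\end{equation}
The Cauchy--Schwarz inequality in the sum defining $Z$ also gives
\begin{equation}\label{fiber}
\int_\Omega|Z(u_0y)(\theta,t)|^2dt\le Kq_1(y)\quad\text{for a.e. }\theta .
\end{equation}

\medskip\noindent\emph{The data.} Choose $E\subset\T^d$ of measure $\tau$, and let
$$\Lambda=\diag(\one_E,\one_E,\one_{E^c},2,\dots,2),\qquad\rho=\diag(\tfrac12\one_E,\tfrac12\one_E,\one_{E^c},1,\dots,1).$$
The last blocks have size $k-1$, so $\rho\in\DD$. Let $h=\Psi\Lambda$ and $f=w^{-1}(h+u(h\rho))$. Then $h=h_\rho$. For $P=\rho+\delta\in\PP$, formula \eqref{id} reads
\begin{equation}\label{id2}
J(P,h-z)-\EE(\rho)=\Delta+\|zP\|^2+q(h\delta-zP),\qquad\Delta=-\int\tr(\Lambda^2\delta).
\end{equation}
We show that this quantity takes arbitrarily small values and is always positive. This will prove that $f$ has no optimal space.

\medskip\noindent\emph{A minimizing sequence.} Take $z=0$. Let $\delta$ have the entries $\delta_{12}=\frac12\one_E\omega_n$ and $\delta_{21}=\frac12\one_E\omega_{-n}$, and no others. Then $\rho+\delta\in\PP$ and $\Delta=0$. As $|n|\to\infty$, $\delta\to0$ weak$^*$, so $q(h\delta)\to0$ by Lemma \ref{lemcont}.

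\medskip\noindent\emph{The lower bound.} Now let $P$ and $z$ be arbitrary, and put $y=h\delta=\Psi\Lambda\delta$. Since $q\ge q_0$ and $1+u_0\ge c$,
\begin{equation}\label{low}
\begin{split}
\|zP\|^2+q(y-zP)&\ge q_0(y)+c\|zP\|^2-2\|(u_0y)P\|\,\|zP\|\\
&\ge\kappa q_1(y)-c^{-1}\|(u_0y)P\|^2 .
\end{split}
\end{equation}
Using $\tr\delta=0$, we find
$$-\tr(\Lambda^2\delta)=\begin{cases}P_{33}+3\sum_{j\ge4}(1-P_{jj})&\text{on }E,\\ 1-P_{33}+4\sum_{j\ge4}(1-P_{jj})&\text{on }E^c.\end{cases}$$
In both cases this is at least $\sum_{j\ge3}|\delta_{jj}|$. In particular $\Delta\ge0$. For $j\ge3$ we have $\rho_{jj}\in\{0,1\}$, so the $j$th column of $\delta$ is that of $P$ or of $P-I$, and its squared norm is $|\delta_{jj}|$. With $Q=\diag(1,1,0,\dots,0)$, we deduce
$$\int|\delta(I-Q)|^2\le\Delta,\qquad\int|QP|^2=\int\Big(\one_E-\sum_{j\ge3}\delta_{jj}\Big)\le\tau+\Delta .$$
By \eqref{qq}, $q_1(y)\le4m\tau$. Since $Q$ is constant, it commutes with $u_0$. So \eqref{qq} and \eqref{fiber} yield
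\begin{align*}
\|(u_0y)QP\|^2&\le Kq_1(y)(\tau+\Delta)\le K\tau q_1(y)+4mK\tau\Delta,\\
\|(u_0y)(I-Q)P\|^2&\le Kq_1\big(y(I-Q)\big)\le4K\tau\Delta .
\end{align*}
Therefore $\|(u_0y)P\|^2\le2K\tau q_1(y)+8(m+1)K\tau\Delta$. Together with \eqref{tau}, \eqref{id2} and \eqref{low}, this gives
$$J(P,h-z)-\EE(\rho)\ge\tfrac12\Delta+\tfrac12\kappa q_1(y).$$
A projector cannot have $(\frac12,0,\dots,0)$ as its first row. Hence $\Lambda\delta\ne0$ on $E$, and $q_1(y)>0$ by \eqref{qq}.
\end{proof}

\subsection{MSAP$(k+1)$ does not imply MSAP}\label{sechier}

The extra signal in the last proof cannot always be removed. With only $k+1$ signals, the freedom in $z$ lowers the trace by a definite amount.

\begin{prop}\label{prophier}
Let $w$ be a weight with $U_++U_-\in L^\infty$, and let $S(t)=\sum_nu(t+n)^2$. If $3CU<S$ a.e., then $\CC_k$ has MSAP$(k+1)$ in $L^2_w$ for every $k$.
\end{prop}

\begin{proof}
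The weight is localized, and the strict inequality forces $S>0$ a.e. Let $m=k+1$, suppose that $f$ has no optimal space, and apply Lemma \ref{lemfrac}.

In \eqref{id} take $\delta=\varphi\sigma_a$ with $|\varphi|\le\eps$, $y=h\delta$ and $z=uy/C$. The linear term vanishes, and $q(z\rho')\le(C-1)\la z\rho',z\ra$. Hence
$$0\le\la z\rho',z\ra+q(y-z\rho')\le q(y)-C^{-1}\la(uy)\rho',uy\ra .$$
Replace $\varphi$ by $r\varphi$, divide by $r^2$ and let $r\to0$. We find that the Hermitian form
$$q'(y)=q(y)-C^{-1}\la(uy)\rho,uy\ra$$
is non-negative at $h\sigma_a\varphi$ for every bounded real $\varphi$. With $y_a=h\sigma_a$, formula \eqref{par} gives $q'(T_ny_a)+q'(T_{-n}y_a)\ge0$.

We now sum over $n$. For any $y\in\HH^m$ we have $\sum_nq(T_ny)=\iint U(t)|Zy|^2$. The function $Zu$ is bounded, $\int|Zu(\theta,t)|^2d\theta=S(t)$, and
$$Z(uT_ny)(\theta',t)=\int Zu(\theta'-\theta,t)\,Zy(\theta,t)\,\omega_n(\theta)\,d\theta .$$
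So Parseval's identity in $n$ gives
$$\sum_n\la(uT_ny)\rho,uT_ny\ra=\iint S(t)\,Zy\,(I-\nu)\,(Zy)^*\,d\theta\,dt,$$
where
$$\nu(\theta,t)=S(t)^{-1}\int|Zu(\theta'-\theta,t)|^2\,(I-\rho(\theta'))\,d\theta' .$$
Because $m=k+1$, we have $\nu\ge0$ and $\tr\nu=1$. The identity for the Pauli matrices, with $B=X^*\nu X$, gives $\sum_a\sigma_a\nu\sigma_a\le2XX^*$. As $\sum_a\sigma_a^2=3XX^*$, we get $\sum_a\sigma_a(I-\nu)\sigma_a\ge XX^*$. All the series converge absolutely, and
$$0\le\sum_{a,n}q'(T_ny_a)\le\iint\big(3U(t)-C^{-1}S(t)\big)\,|Zh(\theta,t)X(\theta)|^2\,d\theta\,dt .$$
This forces $hX=0$, which contradicts $q(h\sigma_1)>0$.
\end{proof}

\begin{ex}\label{exhier}
Let $w=2$ on $\Omega$, $w=\frac14$ on one other cell $\Omega+n$, and $w=1$ elsewhere. Then $C=2$, $U=\frac14$ and $S=\frac{25}{16}>\frac32=3CU$. So for this one weight, and for every $k$, the family $\CC_k$ has MSAP$(k+1)$ but not MSAP$(k+2)$. In \cite[Remark 2.5]{AT10} consecutive levels of MSAP are separated by deleting a subspace from the family. Here nothing is deleted.
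\end{ex}

\section{Quasi-periodic weights and MSAP}\label{secqp}

\begin{defn}\label{defqp}
A weight is \emph{quasi-periodic of class $C^2$} if $w(x)=F(Ax)$, where $A$ is a real $N\times d$ matrix and $F$ is a positive $C^2$ function on $\T^N$.
\end{defn}

Every trigonometric polynomial with positive infimum, and with arbitrary real frequencies, is of this form. For these weights the obstruction is arithmetic.

\begin{thm}\label{thmqp}
Let $w$ be quasi-periodic of class $C^2$ and let $k\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] $\CC_k$ has MSAP$(k+1)$ in $L^2_w$;
\item[(ii)] $\CC_k$ has MSAP in $L^2_w$;
\item[(iii)] $w$ is invariant under a finite index subgroup of $\Z^d$.
\end{itemize}
If \textup{(iii)} fails, some set of $k+1$ bounded, compactly supported signals has no optimal space.
\end{thm}

\subsection{Commensurate weights}

The implication (iii)$\Rightarrow$(ii) needs no regularity.

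\begin{prop}\label{propper}
If a weight $w$ is invariant under a finite index subgroup of $\Z^d$, then $\CC_k$ has MSAP in $L^2_w$.
\end{prop}

\begin{proof}
The weight is $r\Z^d$-periodic for some integer $r\ge1$. Let $\Gamma=r^{-1}\Z^d/\Z^d$, and write $w(t+n)=\sum_{\gamma\in\Gamma}w_\gamma(t)e^{2\pi in\cdot\gamma}$. Then
$$Z(wv)(\theta,t)=\sum_{\gamma\in\Gamma}w_\gamma(t)Zv(\theta-\gamma,t).$$
Grouping the frequencies into cosets of $\Gamma$ identifies $\HH^m$ with $L^2(\Theta,\mathcal K)$, where $\Theta=[0,1/r)^d$ and $\mathcal K=(L^2(\Omega)^m)^\Gamma$. Multiplication by $w$ acts on each fiber by the same operator $B$, and $c\le B\le C$.

Let $\mathcal G$ be the compact set of $\Gamma$-tuples of rank $k$ projectors on $\C^m$, viewed as orthogonal projectors on $\mathcal K$. The elements of $\PP$ are the measurable maps $\Theta\to\mathcal G$. For $p\in\mathcal G$, the minimum of $\la Bv,v\ra-2\re\la g(\theta),v\ra$ on the range of $p$ is attained at
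$$v(\theta,p)=(pBp+I-p)^{-1}pg(\theta).$$
Its value $-\la v(\theta,p),g(\theta)\ra$ is measurable in $\theta$ and continuous in $p$. By the measurable maximum theorem \cite[Theorem 18.19]{AB06}, such a function on $\Theta\times\mathcal G$ has a minimizer $p(\theta)$ that depends measurably on $\theta$. Since $\|v(\theta,p)\|\le\|g(\theta)\|/c$, the function $v(\theta,p(\theta))$ belongs to $\RR$. It is optimal on almost every fiber, hence optimal.
\end{proof}

\subsection{A criterion for non-existence}

The next result applies to any weight. Roughly, it says that MSAP fails if the best relative position of two signals is reached only at infinity.

\begin{prop}\label{propcert}
Let $\Psi=(\psi_1,\dots,\psi_{k+1})$ consist of non-zero functions with disjoint translates, and let $\mu_i(n)=\int w^{-1}|T_n\psi_i|^2$. Assume that
\begin{enumerate}
\item $\mu_i(n)\le1$ and $\mu_1(n)<1$ for all $i$ and all $n\in\Z^d$;
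\item for some sequence $n_j\in\Z^d$ the limits $w^\pm=\lim_jw(\cdot\pm n_j)$ exist a.e., and
$$\int|\psi_1|^2/w^+=\int|\psi_2|^2/w^-=1.$$
\end{enumerate}
Then Problem \ref{P} has no solution for the data
$$f_1=\Big(\frac1w+\frac1{w^+}\Big)\frac{\psi_1}2,\qquad f_2=\Big(\frac1w+\frac1{w^-}\Big)\frac{\psi_2}2,\qquad f_i=\frac{2\psi_i}{\|\psi_i\|^2}\quad(3\le i\le k+1).$$
\end{prop}

\begin{proof}
Let $m=k+1$. For $v\in\HH^m$ put $M_v=\int_\Omega(Z\Psi)^*Zv\,dt$. This is an $m\times m$ matrix function with entries $\sum_n\la v_l,T_n\psi_i\ra\omega_n$, and $M_{vP}=M_vP$ for every field $P$. By the Cauchy--Schwarz inequality,
$$|\la v_l,T_n\psi_i\ra|^2\le\mu_i(n)\int_{\{T_n\psi_i\ne0\}}w|v_l|^2 .$$
So by (1), the form $\LL(v)=\|v\|_w^2-\int|M_v|^2$ is non-negative. Moreover, $\LL(v)=0$ implies that the first row of $M_v$ vanishes.

Let $a_1=\psi_1/w^+$, $a_2=\psi_2/w^-$ and $a_i=\psi_i/\|\psi_i\|^2$ for $i\ge3$. By (2), $M_a=I$. Put
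$$\Lambda=\diag(1,1,2,\dots,2),\qquad\Lambda_0=\diag(\tfrac12,\tfrac12,2,\dots,2).$$
Then $f=a\Lambda_0+w^{-1}\Psi(\Lambda-\Lambda_0)$. Since $\la v,\Psi B\ra=\int\tr(B^*M_v)$ for constant $B$, expanding the square shows that $\|v-f\|_w^2$ differs by a constant from
$$\Phi(v)=\LL(v-a\Lambda_0)+\int|M_v-\Lambda|^2 .$$

Let $v=vP\in\RR$, and write $I-P=\xi\xi^*$ with $|\xi|=1$. Pointwise,
$$|M_v-\Lambda|^2=|M_v-\Lambda P|^2+|\Lambda\xi|^2\ge1 .$$
Thus $\Phi(v)\ge1$. If equality held, we would have $M_v=\Lambda P$, and the first row of $M_v$ would be that of $\Lambda_0$. The first row of $P$ would then be $(\frac12,0,\dots,0)$, which is impossible. So $\Phi>1$ on $\RR$.

Finally, let $v^j=a\Lambda P_j\in\RR$, where
$$P_j=\frac12\begin{pmatrix}1&\omega_{n_j}\\ \omega_{-n_j}&1\end{pmatrix}\oplus I_{k-1}.$$
Then $|M_{v^j}-\Lambda|=1$ and $v^j-a\Lambda_0=\frac12(T_{-n_j}a_2,T_{n_j}a_1,0,\dots,0)$. Hence
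$$4(\Phi(v^j)-1)=\int w(x+n_j)|a_1(x)|^2dx+\int w(x-n_j)|a_2(x)|^2dx-2 .$$
This tends to $0$ by (2) and dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thmqp}}

By Proposition \ref{propper}, it remains to construct the data when (iii) fails. We will find functions $\psi_i$ for which the $\mu_i$ peak at prescribed points of a compactification of $\Z^d$.

Let $G$ be the closure of the image of $A\Z^d$ in $\T^N$. For $x\in\R^d$ and $y\in G$ put $W_x(y)=1/F(Ax+y)$. Let $\Sigma$ be the set of characters of $G$ that occur in the Fourier series of at least one $W_x$, and let $L=G/\bigcap_{\chi\in\Sigma}\ker\chi$. Then $L$ is a compact abelian Lie group. Each $W_x$ descends to $L$, and $x\mapsto W_x$ is continuous with values in $C^2(L)$. The natural homomorphism $\iota:\Z^d\to L$ has dense image, and
\begin{equation}\label{hull}
1/w(x+n)=W_x(\iota(n)),\qquad W_{x+n}=W_x(\cdot+\iota(n)).
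\end{equation}
In particular $w$ is invariant under $\ker\iota$. Since (iii) fails, $L$ is infinite. So $L$ has positive dimension, and $\iota(\Z^d)\ne L$. The dual of $L$ is finitely generated and is generated by $\Sigma$. Hence finitely many characters $\chi_1,\dots,\chi_r\in\Sigma$ separate the points of $L$.

Choose compact nowhere dense sets $B_{i,l}\subset\R^d$ of positive measure, for $1\le i\le k+1$ and $l\in\N$, with two properties. First, all the sets $B_{i,l}+n$ are pairwise disjoint. Second, for each $i$, every non-empty open set contains some $B_{i,l}$. This can be done by induction along a countable base, because the integer translates of finitely many such sets form a closed nowhere dense set. Let $\A_i$ be the convex cone of functions
$$\mu(y)=\int|\psi(x)|^2W_x(y)\,dx\qquad(y\in L),$$
where $\psi$ is a finite linear combination of the functions $\one_{B_{i,l}}$, $l\in\N$.

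\begin{clai}
For every $i$ and every $y_0\in L$, some $\mu\in\A_i$ attains its maximum at $y_0$ and nowhere else.
\end{clai}

\begin{proof}
Let $\A$ be the closure of $\A_i+\R$ in $C^2(L)$. It is a convex cone. Averaging over sets $B_{i,l}$ near $x$ shows that $W_x\in\A$. By \eqref{hull} and density, $\A$ contains all translates of $W_x$. So for $\chi\in\Sigma$ and $|\zeta|\le1$ it contains
$$\int_LW_x(\cdot+y)\big(1+\re(\zeta\chi(y))\big)dy=\text{const}+\re\Big(\zeta\,\overline\chi\int_LW_x\chi\Big).$$
As $W_x$ is real, the last integral is non-zero for a suitable $x$. Hence $\re(\zeta\chi)\in\A$ for all $\zeta\in\C$ and $\chi\in\Sigma$.

In particular $\A$ contains $b=\sum_l\re\chi_l(\cdot-y_0)$ and the functions $\pm\im\chi_l(\cdot-y_0)$. We use exponential coordinates at $y_0$. Since the $\chi_l$ separate points, $y_0$ is the only maximum point of $b$, and the differentials of the $\im\chi_l(\cdot-y_0)$ span the cotangent space at $y_0$. It follows that the Hessian of $b$ at $y_0$ is negative definite. Approximating the functions $\pm\im\chi_l(\cdot-y_0)$, we also obtain $g_1,\dots,g_{2r}\in\A_i+\R$ whose differentials at $y_0$ have $0$ in the interior of their convex hull.

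Now let $b_j\in\A_i+\R$ tend to $b$ in $C^2(L)$. Then $db_j(y_0)\to0$. So there are numbers $c_{j,l}\ge0$, tending to $0$, such that $b_j+\sum_lc_{j,l}g_l$ has a critical point at $y_0$. These functions still tend to $b$ in $C^2(L)$. For large $j$ they are strictly concave on a fixed ball around $y_0$, and outside this ball they are smaller than at $y_0$. Removing the additive constant gives $\mu$.
\end{proof}

Fix $y_0\in L\smallsetminus\iota(\Z^d)$. Apply the claim at $y_0$ for $i\ne2$, and at $-y_0$ for $i=2$. Normalize the resulting functions $\psi_i$ so that all the maxima equal $1$. The $\psi_i$ are bounded, compactly supported, and have disjoint translates. By \eqref{hull} and the choice of $y_0$, they satisfy condition (1) of Proposition \ref{propcert}. Choose $n_j$ with $\iota(n_j)\to y_0$. Then $1/w(x\pm n_j)\to W_x(\pm y_0)$ for every $x$, which gives condition (2). The theorem follows from Proposition \ref{propcert}. \qed

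\subsection{Concrete examples}

In all the examples $k\ge1$ is arbitrary.

\begin{ex}
Let $w(x)=1+\eps e^{-|x|^2}$ with $\eps>-1$. By Theorem \ref{thmloc}, MSAP holds if and only if $\eps\le0$. For $\eps>0$ we have $\sup_n\|T_n\|\le\sqrt{1+\eps}$ on $L^2_w$. So unitarity cannot be replaced, in the existence theorems, by any bound $\sup_n\|T_n\|\le1+\eta$ with $\eta>0$.
\end{ex}

\begin{ex}
The bad data can be written down when $w\ge1$. Let $d=1$, let $w\ge1$ be localized and not a.e.\ equal to $1$, and set
$$\psi_j(x)=e^{2\pi ijx}\,\frac{\sin\pi x}{\pi x},\qquad f_j=\frac{1+kw}{(k+1)w}\,\psi_j\qquad(1\le j\le k+1).$$
For $\rho=\frac k{k+1}I$ we have $h_\rho=\Psi$. The translates of the $\psi_j$ are orthonormal and $\tr\delta=0$, so for $P=\rho+\delta\in\PP$ the right side of \eqref{id} is $\|zP\|^2+q(\Psi\delta-zP)\ge0$.

If it were zero, the band-limited function $\Psi\delta$ would vanish on $\{w>1\}$, and hence everywhere. This would give $P=\rho$, which is absurd. On the other hand, take $z=0$ and $P=I-\xi\xi^*$ with $\xi=(k+1)^{-1/2}(\omega_{jn})_{1\le j\le k+1}$. Then $P\to\rho$ weak$^*$ as $n\to\infty$, and the expression tends to zero by Lemma \ref{lemcont}. So $f_1,\dots,f_{k+1}$ have no optimal space.
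\end{ex}

\begin{ex}
Let $w=1+a\one_{[0,1)}-b\one_{[n,n+1)}$ on $\R$, with $a>0$, $0\le b<1$ and $n\in\Z\smallsetminus\{0\}$. Then MSAP holds if and only if $a\le b$. Thus an excess of weight on one cell is compensated by an equal deficit on any other cell, however distant.
\end{ex}

\begin{ex}
Let $w(x)=1+O(|x|^{-d-\eps})$. After a dilation, Theorem \ref{thmloc} applies to $r\Z^d$-invariant spaces, with the criterion $\sum_nu(x+rn)\le0$ a.e. This sum tends to $u(x)$ as $r\to\infty$. Hence MSAP holds for all the lattices $r\Z^d$, $r\in\N$, if and only if $w\le1$ a.e.
\end{ex}

\begin{ex}
Let $w(x)=1+\eps\cos(2\pi\alpha x)$ on $\R$, with $0<\eps<1$. By Theorem \ref{thmqp}, MSAP holds if and only if $\alpha$ is rational.
\end{ex}

\end{document}
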